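# Deep Single-Upload Quantum Models on Correlated Gaussian Data: A Sixth-Power Depth Law and Collapse at Every Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A data re-uploading model that reads independent Gaussian features once approaches random guessing as its number $L$ of encoding layers grows. We study how far correlations between features can postpone this collapse. We consider $N$-qubit models with $R_zR_yR_z$ encoding, one upload, arbitrary trainable gates and Gaussian classes. Suppose each layer's features keep covariance at least $\tau^2I$ given the earlier layers, and also given the later layers. For small $\tau$ and $\epsilon$, the worst-case depth at which the advantage falls below $\epsilon$ is then $\Theta(\tau^{-6}\log(N/\epsilon))$. The exponent is six, whereas for independent features it is two. We also prove exponential collapse, for each fixed $N$, for every stationary Gaussian sequence whose spectral density is bounded below on some interval, however short. Such data can have an effective dimension that is an arbitrarily small fraction of the number of features. Both collapse theorems fail for single-axis encodings.

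## 1. Introduction

Data re-uploading models alternate encoding gates with trainable gates (Pérez-Salinas et al., 2020). When there are many more features than qubits, the features must be spread over many encoding layers. Wang, Tao and Wu (2025), extending Li et al. (2022), proved that this is costly. For one upload of independent Gaussian features of variance at least $\sigma^2$, the expected state is within $\epsilon$ of the maximally mixed state after $O(\sigma^{-2}(N+\log(1/\epsilon)))$ layers, whatever the trainable gates are. We call this *collapse*.

Their proof multiplies the expected transfer matrices of the layers, which requires independence. By conditioning, it extends to covariance matrices $\Sigma\succeq\sigma^2I$. For stronger correlations they give experiments, and they attribute the absence of collapse in one example to its low effective dimension.

Correlations matter because a later gate can undo an earlier one, as in a spin echo. Differenced and low-pass filtered signals are natural cases. Their smallest covariance eigenvalue decays so fast with the dimension that the existing bound says nothing. This paper determines what such echoes can achieve in two general settings.

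### 1.1 Contributions

All results in this list concern one upload and Gaussian data with arbitrary mean.

- **A bound for every covariance.** Theorem 3.1 bounds the divergence from the maximally mixed state through the *innovations* of the data, that is, their conditional covariances given the past and given the future. If these are at least $\tau^2I$, with $\tau\le1$, the divergence is at most $Ne^{-c\tau^6L}$.
- **A matching example.** Theorem 3.3 gives data and a circuit that attain this rate for small $\tau$. The collapse depth is therefore $\Theta(\tau^{-6}\log(N/\epsilon))$ for small $\tau,\epsilon$ and every $N$.
- **Collapse without innovations.** A band-limited sequence is perfectly predictable from its infinite past, so Theorem 3.1 gives no rate. Theorem 3.4 shows that collapse is still exponential for every fixed width and band. Its rate is not explicit.

The mechanism is the same in both settings. Inside an encoding gate, a $z$-rotation and a $y$-rotation are adjacent, with no trainable gate between them. If later gates compensate one of them and earlier gates compensate the other, the two must commute on the surviving part of the state. That part must then vanish.

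### 1.2 Related Work

**Quantum encoding.** The closest results are Theorem 3.1 of Wang, Tao and Wu (2025) and Theorem 2 of Li et al. (2022), both for independent features. Casas et al. (2024) relate classification performance to randomness induced by the data. We know of no earlier published bound that covers the two data classes above for arbitrary trainable gates.

**Noisy circuits.** Logarithmic depth limits under independent noise go back to Aharonov et al. (1996). Müller-Hermes et al. (2016) derive entropy production from logarithmic Sobolev inequalities. We use this idea for the dependence on $N$.

**Dynamical decoupling.** Khodjasteh et al. (2013) showed that periodic pulses can preserve coherence indefinitely under single-axis Gaussian noise with a hard spectral cutoff, and left multi-axis noise to future work. Viewing the data as noise, Theorem 3.4 excludes such a plateau for two-axis kicks with no control between them. Limits for pure dephasing were proved by Khodjasteh, Erdélyi and Viola (2011) and by Wang and Liu (2013).

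**Techniques.** Our two-sided representation of a Gaussian vector is inspired by forward–backward martingale decompositions (Lyons and Zheng, 1988) and by trellises of linear codes (Kschischang and Sorokine, 1995).

## 2. Preliminaries

### 2.1 Quantum Computing

Hermitian operators on $N$ qubits form a real Hilbert space with the Hilbert–Schmidt norm $|\cdot|$. Let $\rho_I=I/2^N$. Define $J_n^x(A)=-\frac i2[X_n,A]$, and define $J_n^y,J_n^z$ likewise. These maps are skew-symmetric, have norm one, and satisfy $[J_n^y,J_n^z]=J_n^x$. A rotation gate acts by
$$e^{\theta J}=I+\sin\theta\,J+(1-\cos\theta)J^2 .$$

Let $Q_n$ project onto the span of the Pauli strings that are not the identity on qubit $n$. It commutes with every $J$. Expansion in the Pauli basis gives
$$|Q_nv|^2=|J_n^xv|^2+|J_n^xJ_n^av|^2\quad(a=y,z),\qquad |Q_nv|^2\le|J_n^yv|^2+|J_n^zv|^2. \tag{1}$$
For traceless $v$, we also have $|v|^2\le\sum_n|Q_nv|^2$.

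### 2.2 Data Re-uploading

We use the model of Wang, Tao and Wu with $P=1$ repetition. The data $x=(x_{l,n,i})\in\mathbb R^D$, with $D=3NL$, are ordered lexicographically, and $x_{[l]}$ denotes the features of layer $l$. Layer $l$ applies
$$R_z(x_{l,n,3})R_y(x_{l,n,2})R_z(x_{l,n,1})$$
to each qubit $n$, followed by an arbitrary $N$-qubit gate $U_l$. The initial state is $\rho_0=|0\rangle\langle0|^{\otimes N}$ and the final state is $\rho(x)$.

Each layer has three *stages*. Stage $j=3(l-1)+i$ reads $z_j=(x_{l,n,i})_{n\le N}$. We call $j$ a *junction* if $3\nmid j$. At a junction, stages $j$ and $j+1$ have different axes and no trainable gate between them. There are $2L$ junctions.

For Gaussian $x$, put
$$a_j=\min\{1,\lambda_{\min}\operatorname{Cov}(z_j\mid z_{<j})\},\qquad b_j=\min\{1,\lambda_{\min}\operatorname{Cov}(z_j\mid z_{>j})\}.$$

**Definition 2.1.** For $0<\tau\le1$, Gaussian data are *$\tau$-innovative* if, for every $l$,
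$$\operatorname{Cov}(x_{[l]}\mid x_{[<l]})\succeq\tau^2I\quad\text{and}\quad\operatorname{Cov}(x_{[l]}\mid x_{[>l]})\succeq\tau^2I.$$

Taking Schur complements shows that then $a_j,b_j\ge\tau^2$ for all $j$. Nothing is assumed about conditioning on both sides at once.

### 2.3 Supervised Quantum Machine Learning

For a joint law of features $x$ and labels $y\in\{0,1\}$, the prediction error is
$$R^C=\mathbb E\big[1-\operatorname{Tr}(H_y\rho(x))\big],$$
where $H_y=|y\rangle\langle y|$ acts on the first qubit. Random guessing gives $R^C=1/2$. Our collapse bounds hold for all gates, so they hold after any training procedure.

### 2.4 Quantum Divergence

We use the relative entropy $S(\rho\|\omega)=\operatorname{Tr}\rho(\ln\rho-\ln\omega)$, which is jointly convex, and three known inequalities:
$$\|\rho-\omega\|_1^2\le2S(\rho\|\omega),\qquad|\sqrt\rho-\sqrt\omega|^2\le S(\rho\|\omega), \tag{2}$$
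$$S(\rho\|\rho_I)\le2\sum_{n=1}^N|Q_n\sqrt\rho|^2. \tag{3}$$
The first is Pinsker's inequality. The second follows from $S(\rho\|\omega)\ge-2\ln\operatorname{Tr}\sqrt\rho\sqrt\omega$. The third is the logarithmic Sobolev inequality for qubits, valid for every $N$-qubit state (Kastoryano and Temme, 2013; King, 2014, Eq. (69)).

## 3. Main Results

### 3.1 Dependence on the Innovations

**Theorem 3.1.** *Let $P=1$ and $x\sim\mathcal N(\mu,\Sigma)$, with arbitrary $\mu$ and $\Sigma$. With $c_0=10^{-6}$, every choice of gates satisfies*
$$S(\mathbb E\rho\,\|\,\rho_I)\le N\ln2\cdot\exp\Big(-c_0\sum_{\text{junctions }j}(a_jb_{j+1})^{3/2}\Big).$$
*For $\tau$-innovative data, this is at most $N\ln2\cdot e^{-2c_0\tau^6L}$.*

The bound has a form that depends only on the eigenvalues of the covariance.

**Corollary 3.2.** *In the same setting, let $\Delta=\prod_{k=1}^D\min\{1,\lambda_k(\Sigma)\}^{1/L}$. Then*
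$$S(\mathbb E\rho\|\rho_I)\le N\ln2\cdot e^{-2c_0\Delta^{3/2}L}.$$

Both statements are proved in App. A. The next theorem, proved in App. B, shows that both exponents are optimal.

**Theorem 3.3.** *There are absolute constants $c_1,C_1,\tau_0>0$ with the following property. For all $N,L$ and $0<\tau\le\tau_0$, there are two $\tau$-innovative Gaussian classes and a model with $P=1$ such that*
$$R^C\le\tfrac12-c_1\min\{1,\sqrt N\,e^{-C_1\tau^6L}\}.$$
*Moreover, even for $N=1$, Corollary 3.2 fails if $3/2$ is replaced by a smaller exponent and $c_0$ by any positive constant.*

### 3.2 Dependence on the Spectrum

For a nonempty open interval $\Omega\subset(0,\pi)$, let $T_\Omega$ be the $D\times D$ matrix
$$(T_\Omega)_{kk'}=\frac1\pi\int_\Omega\cos((k-k')\omega)\,d\omega .$$
This is the covariance of white noise filtered to the frequencies $\pm\Omega$. By Szegő's limit theorem (Grenander and Szegő, 1958), the fraction of its eigenvalues above any fixed threshold in $(0,1)$ tends to $|\Omega|/\pi$.

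**Theorem 3.4.** *Fix $N$, $\sigma>0$ and $\Omega$. There are $c,C>0$, depending only on these, such that the following holds for every $L$. If $P=1$ and $x\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succeq\sigma^2T_\Omega$, then every choice of gates satisfies*
$$\|\mathbb E\rho-\rho_I\|_1\le Ce^{-cL}.$$

The proof is in App. C. The hypothesis holds for every stationary Gaussian sequence whose spectral density is bounded below on an interval. In particular, it holds whenever the covariance function is nonzero and absolutely summable.

### 3.3 Bounds on the Prediction Error

Consider all $N$-qubit models with $P=1$ and all pairs of $\tau$-innovative Gaussian classes. Let $L^*(N,\tau,\epsilon)$ be the least depth from which all of them satisfy $|R^C-\frac12|\le\epsilon$.

**Proposition 3.5.**

1. *For every $N$, and for $\tau,\epsilon$ below absolute constants,*
$$L^*(N,\tau,\epsilon)=\Theta\big(\tau^{-6}\ln(N/\epsilon)\big).$$
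2. *If both classes satisfy the hypothesis of Theorem 3.4, then $|R^C-\frac12|\le Ce^{-cL}$.*

*Proof.* We have $|R^C-\frac12|\le\frac12\max_y\|\mathbb E[\rho\mid y]-\rho_I\|_1$, which gives the second claim. For $\tau$-innovative classes, Theorem 3.1 and (2) bound this by $\sqrt Ne^{-c_0\tau^6L}$.

Conversely, take $c_1<1$ and $\epsilon\le c_1^2$. Theorem 3.3 gives advantage greater than $\epsilon$ whenever $C_1\tau^6L<\frac12\ln(N/\epsilon)$. ∎

## 4. Examples

### 4.1 The Slowest Collapse

**Data:** Let $w_{l,n}\sim\mathcal N(0,I_3)$ be independent for $0\le l\le L$ and $n\le N$. Set
$$x_{l,n}=\tau(w_{l,n}-w_{l-1,n}).$$
For class $y$, add $(-1)^y\pi/2$ to every $x_{1,n,2}$. Earlier layers do not involve $w_l$ and later layers do not involve $w_{l-1}$, so both classes are $\tau$-innovative.

**Setup:** All trainable gates except the last are the identity. The last gate computes a majority in the $X$ basis.

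**Results:** Each feature has variance $2\tau^2$, yet the label survives for order $\tau^{-6}\ln(2N)$ layers. The first layer puts each Bloch vector near $\pm e_x$. The first-order effects of the data then telescope. The second-order effects are rotations about the $x$ axis, which fix $\pm e_x$. Only kicks of size $\tau^3$ remain. App. B makes this argument rigorous.

### 4.2 The Role of the Hypotheses

**Two axes are needed.** With $R_y$ encoding alone and identity gates, the state depends only on the sum of the features. This sum has bounded variance for differenced data. It also has bounded variance for $\Sigma=T_\Omega$ when $\Omega$ is bounded away from zero. Neither example collapses.

**Gaussianity cannot simply be dropped.** Take $N=1$ and $h=\operatorname{Tr}(Z\rho)$, and let $q$ be the density of $\mathcal N(0,\sigma^2I)$. Averaging over the last gate shows that some circuit has $\mathbb E_qh^2\ge1/3$, while $\mathbb E_qh\to0$ as $L\to\infty$.

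Let $p\propto(1+h/2)q$. Its conditional densities are within a factor three of those of $q$, so its conditional covariances are at least $\sigma^2I/3$. Nevertheless, $\liminf_L\mathbb E_ph\ge1/6$.

**One upload is needed.** Take $N=1$, and let $g(x)$ be the product of all encoding gates. Consider the circuit $(Ug(x))^P$ with $P\ge2$. For Haar-random $U\in SU(2)$, the matrix $Ug(x)$ is Haar-random. Its eigenvalues are $e^{\pm i\theta}$, where $\theta$ has density $\frac2\pi\sin^2\theta$ on $[0,\pi]$. Hence
$$\mathbb E_Uh=\tfrac13\,\mathbb E(1+2\cos2P\theta)=\tfrac13.$$
For every $L$ and every data law, some $U$ therefore gives $\mathbb E_xh\ge1/3$.

Thus Theorem 3.2 of Wang, Tao and Wu, which asserts collapse for all $P$, does not hold as stated. In its proof, the conjugated observable also acts on the auxiliary register that stores $x$. Their theorem for $P=1$ is unaffected.

The same computation applies to one upload of $L\ge2$ identical layers. So a stationary sequence with purely atomic spectrum can avoid collapse.

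## 5. Discussion

For Gaussian data with innovations, correlations can raise the collapse depth from order $\tau^{-2}$ to order $\tau^{-6}$, and no further. For stationary Gaussian data at fixed width, restricting the spectrum to a narrow band does not prevent collapse. A small ratio of effective to actual dimension therefore does not by itself protect a deep model.

These results concern scaling. We have not optimized $c_0$, and it gives no useful bound at the depths of current experiments. We leave open the best dependence on $\Omega$ and $N$ in Theorem 3.4, and whether the interval can be replaced by an arbitrary set of positive measure.

## Impact Statement

This work is theoretical. It identifies limits on the use of feature correlations to protect narrow quantum classifiers.

## Appendix A. Proof of Dependence on the Innovations

For a random vector $f$, write $\|f\|=(\mathbb E|f|^2)^{1/2}$. A subscript on $\mathbb E$ means that only the indicated variables are averaged.

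### A.1 A Two-Sided Representation

**Lemma A.1.** *Let $\alpha_j=\sqrt{a_j}/4$ and $\beta_j=\sqrt{b_j}/4$. There are independent standard Gaussian vectors $s_j,t_j\in\mathbb R^N$, and a Gaussian vector $\zeta$ independent of them, such that the data can be realized as*
$$z_j=\alpha_js_j+\beta_jt_j+(\text{a function of }s_{<j},\,t_{>j},\,\zeta).$$

*Proof.* Order the coordinates by stages. Block Cholesky factorization gives $\Sigma=CC^\top$, where $C$ is block lower triangular and $C_{jj}=\operatorname{Cov}(z_j\mid z_{<j})^{1/2}$.

Put $A=C\operatorname{diag}(\alpha_jC_{jj}^{-1})$, using a zero block when $\alpha_j=0$. Then $A_{jj}=\alpha_jI$ and $AA^\top\preceq\Sigma/16$. Reversing the order gives a block upper triangular $B$ with $B_{jj}=\beta_jI$ and $BB^\top\preceq\Sigma/16$.

Take $z=As+Bt+\zeta$, with $\zeta\sim\mathcal N(\mu,\Sigma-AA^\top-BB^\top)$. ∎

### A.2 The Inequality at a Junction

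**Lemma A.2.** *Let $\{J,J'\}=\{J_n^y,J_n^z\}$ and $0<\alpha,\beta\le1/4$. Let $s,t$ be independent standard Gaussian scalars. Let $f,g$ be bounded functions of $s,t$ and further independent variables, with values in the range of $Q_n$. Suppose $e^{-\alpha sJ}f$ does not depend on $s$, and $e^{\beta tJ'}g$ does not depend on $t$. Then*
$$\max\{\|f\|,\|g\|\}\le6(\alpha\beta)^{-3/2}\|f-g\|.$$

*Proof.* By symmetry, assume $\alpha\ge\beta$. Put $r=f-g$ and $\delta=\|r\|$. For the monic Hermite polynomials $H_p$, write
$$f_{pq}=\mathbb E_{s,t}[H_p(s)H_q(t)f],$$
and define $g_{pq},r_{pq}$ likewise. Gaussian integration by parts gives
$$f_{p+1,q}=\alpha Jf_{pq},\qquad g_{p1}=-\beta J'g_{p0}.$$
Therefore
$$k_p:=f_{p1}+\beta J'f_{p0}=r_{p1}+\beta J'r_{p0}.$$
Since $\|r_{pq}\|\le\sqrt{p!q!}\,\delta$, we have $\|k_p\|\le2\delta$ for $p\le2$. Moreover,
$$k_{p+1}-\alpha Jk_p=\alpha^{p+1}\beta\,[J',J]J^pf_{00}.$$
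For $p=0,1$, the left side has norm at most $2.5\delta$. Since $[J',J]=\pm J_n^x$, Eq. (1) gives
$$\|f_{00}\|\le\frac{2.6\,\delta}{\alpha^2\beta}.$$

The Gaussian Poincaré inequality gives $\|f-\mathbb E_sf\|\le\alpha\|f\|$ and $\|f-\mathbb E_tf\|\le\delta+\beta\|g\|$. Hence $\|f-f_{00}\|\le\frac12\|f\|+2\delta$, and
$$\max\{\|f\|,\|g\|\}\le2\|f_{00}\|+5\delta\le\frac{6\delta}{\alpha^2\beta}.$$
Finally, $\alpha^2\beta\ge(\alpha\beta)^{3/2}$. ∎

### A.3 Proof of Theorem 3.1

Let $G_j(z_j)$ be the action of stage $j$, followed by the trainable gate when $3\mid j$. With the representation of Lemma A.1, define
$$\rho_j=\mathbb E_{t_j}[G_j(z_j)\rho_{j-1}].$$
This density matrix depends only on $(s_{\le j},t_{>j},\zeta)$. No later stage involves $t_j$, so $\mathbb E\rho_{3L}=\mathbb E\rho(x)$.

Put $S_j=\mathbb E\,S(\rho_j\|\rho_I)$. By convexity and unitary invariance,
$$S(\mathbb E\rho\|\rho_I)\le S_{3L}\le\dots\le S_0=N\ln2.$$

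Fix a junction $j$ with $a_jb_{j+1}>0$. Abbreviate $\alpha=\alpha_j$ and $\beta=\beta_{j+1}$, and write $s^n,t^n$ for the coordinates of $s_j,t_{j+1}$. Let $J_n,J_n'$ be the generators of stages $j,j+1$. Set
$$\omega=\exp\Big(\beta\sum_nt^nJ_n'\Big)\rho_j,\qquad\bar\omega=\mathbb E_{t_{j+1}}\omega.$$
The vector $z_{j+1}-\beta t_{j+1}$ does not depend on $t_{j+1}$. Hence $\rho_{j+1}$ is unitarily conjugate to $\bar\omega$.

Let $\omega_n$ be the average of $\omega$ over all $t^m$ with $m\ne n$. Let $\omega^{(n)}$ be its average over $t^{n+1},\dots,t^N$. Telescoping the entropy gives
$$S_j-S_{j+1}=\sum_n\mathbb E\,S(\omega^{(n)}\|\omega^{(n-1)})\ge\sum_n\mathbb E\,S(\omega_n\|\bar\omega)\ge\sum_n\big\|\sqrt{\omega_n}-\sqrt{\bar\omega}\big\|^2. \tag{4}$$
The first inequality is joint convexity, applied by averaging over $t^1,\dots,t^{n-1}$. The second is (2).

For each $n$, put
$$f=Q_ne^{-\beta t^nJ_n'}\sqrt{\omega_n},\qquad g=Q_ne^{-\beta t^nJ_n'}\sqrt{\bar\omega}.$$
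We check the hypotheses of Lemma A.2 for the variables $s^n,t^n$. The condition on $g$ is immediate.

For $f$, note that $\rho_{j-1}$ does not involve $s_j$ and that no trainable gate follows stage $j$. Thus $\rho_j$ is $e^{\alpha s^nJ_n}$ applied to a state that does not depend on $s^n$. The same is true of $e^{-\beta t^nJ_n'}\omega_n$, which is obtained from $\rho_j$ by rotating other qubits and averaging. Square roots commute with unitary conjugation, so the condition on $f$ holds.

Combining (3), Lemma A.2 and (4) gives
$$S_{j+1}\le2\sum_n\|Q_n\sqrt{\bar\omega}\|^2\le72(\alpha\beta)^{-3}(S_j-S_{j+1}).$$
Since $(\alpha\beta)^3=(a_jb_{j+1})^{3/2}/4096$, it follows that
$$S_{j+1}\le S_j\exp\big(-c_0(a_jb_{j+1})^{3/2}\big).$$
Multiplying over the junctions proves the theorem. ∎

### A.4 Proof of Corollary 3.2

Truncate the eigenvalues of $\Sigma$ at one. The removed covariance can be treated as a random mean, so by convexity we may assume $\Sigma\preceq I$.

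Then $a_j\ge\det\operatorname{Cov}(z_j\mid z_{<j})$, which gives $\prod_ja_j\ge\det\Sigma$. The same holds for the $b_j$. All these numbers are at most one, so
$$\prod_{\text{junctions }j}a_jb_{j+1}\ge\Delta^{2L}.$$
By the arithmetic–geometric mean inequality, the sum in Theorem 3.1 is at least $2L\Delta^{3/2}$. ∎

## Appendix B. Proof of Optimality

We prove Theorem 3.3 using the data of Sec. 4.1. The constants $C,C'$ below are absolute, and $\tau$ is sufficiently small.

### B.1 One Qubit

Work with Bloch vectors in class $0$. Class $1$ gives their negatives. For $w,w'\in\mathbb R^3$, let
$$g(w',w)=e^{\tau(w_3'-w_3)J^z}e^{\tau(w_2'-w_2)J^y}e^{\tau(w_1'-w_1)J^z},\qquad(Tf)(w')=\mathbb E_w[g(w',w)f(w)].$$
The operator $T$ acts on $\mathbb R^3$-valued functions in Gaussian $L^2$. Let $f_l$ be the expected Bloch vector after the encoding gates of layer $l$, conditional on $w_l$. Then $f_{l+1}=Tf_l$, and
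$$f_1(w')=\mathbb E_w\big[e^{\tau(w_3'-w_3)J^z}e^{\tau(w_2'-w_2)J^y}e_x\big].$$

**An almost invariant function.** Put $\Gamma(w)=(w_1+w_3)J^z+w_2J^y$ and $f_*(w)=e^{\tau\Gamma(w)}e_x$. Then $\|f_*\|=1$, and both $f_1$ and the constant $e_x$ are within $C\tau$ of $f_*$.

The matrix $e^{-\tau\Gamma(w')}g(w',w)e^{\tau\Gamma(w)}$ is a product of five exponentials whose generators sum to zero. Its first-order term in $\tau$ vanishes. Its second-order term is a sum of commutators, hence a multiple of $J^x$, and $J^xe_x=0$. Its third derivative in $\tau$ is bounded by $C(|w|+|w'|)^3$. Taylor's theorem gives
$$\mathbb E|g(w',w)f_*(w)-f_*(w')|^2\le C\tau^6.$$
Consequently,
$$1-\langle f_*,Tf_*\rangle\le C\tau^6,\qquad\|Tf_*-f_*\|\le C\tau^3,\qquad\|T^*f_*-f_*\|\le C\tau^3. \tag{5}$$

**The complementary part.** Let $\mathsf X=\operatorname{diag}(1,-1,-1)$, and call $f$ *even* if $f(-w)=\mathsf Xf(w)$. Both $f_1$ and $f_*$ are even. The operator $T$ preserves evenness because $g(-w',-w)=\mathsf Xg(w',w)\mathsf X$.

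The mean of an even function is a multiple of $e_x$. If $r$ is even and orthogonal to $f_*$, then
$$|\mathbb Er|=|\langle e_x-f_*,r\rangle|\le C\tau\|r\|.$$
Also $\mathbb E\|g-I\|^2\le C\tau^2$. After enlarging $C$, we obtain
$$\|Tr\|\le C\tau\|r\|. \tag{6}$$

**Iteration.** Write $f_l=p_lf_*+r_l$ with $r_l\perp f_*$, and let $q_l=\|r_l\|/p_l$. Initially $p_1\ge1/2$ and $q_1\le2C\tau$. As long as $p_l>0$ and $q_l\le1$, Eqs. (5) and (6) give
$$p_{l+1}\ge p_l(1-C\tau^6-C\tau^3q_l)\ge p_l/2,\qquad q_{l+1}\le2C\tau^3+q_l/2.$$
By induction, $q_l\le4C\tau^3+2^{2-l}C\tau\le1$ for all $l$. Multiplying the sharper bounds on $p_{l+1}/p_l$ gives $p_L\ge\frac14e^{-C'\tau^6L}$.

The expected $x$-component $b$ of the final Bloch vector therefore satisfies
$$b=\langle e_x,f_L\rangle\ge p_L-C\tau\|f_L\|\ge\tfrac18e^{-C'\tau^6L}. \tag{7}$$

### B.2 Many Qubits

Given the class, measuring $X$ on each qubit produces independent signs with mean $(-1)^yb$. Let $2k+1$ be the largest odd integer at most $N$.

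The observable $\operatorname{sign}(X_1+\dots+X_{2k+1})$ has eigenvalues $\pm1$ with equal multiplicities. We can therefore choose $U_L$ so that $U_L^\dagger Z_1U_L$ equals it. Then $R^C=\frac12-\frac12m(b)$, where $m(b)$ is the mean of the majority of $2k+1$ independent signs of mean $b$. We have $m(0)=0$ and
$$m'(b)=(2k+1)\binom{2k}{k}\Big(\frac{1-b^2}4\Big)^k.$$
This derivative is nonnegative, and it is at least an absolute constant times $\sqrt N$ for $b\le N^{-1/2}$. Eq. (7) now gives the first claim.

### B.3 The Determinant Exponent

Take $N=1$. The covariance above is $\tau^2\Sigma_0$, where $\det\Sigma_0=(L+1)^3\ge1$ and $\Sigma_0\preceq4I$. Let $\Pi$ project onto the span of the $L-1$ vectors $e_{l,1,3}-e_{l+1,1,1}$.

Adding independent Gaussian noise of covariance $\Pi/2$ does not change $\rho(x)$, because it preserves the sum of the angles of adjacent $z$-rotations. The new covariance is at most $I$, and
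$$\det(\tau^2\Sigma_0+\Pi/2)\ge\tau^{6L}\det\Big(I+\frac{\Pi\Sigma_0^{-1}\Pi}{2\tau^2}\Big)\ge\tau^{6L}(8\tau^2)^{-(L-1)}.$$
Thus $\Delta\ge\tau^{4+2/L}/8$, while $S(\mathbb E\rho\|\rho_I)\ge b^2/2$ by (2).

Suppose Corollary 3.2 held with an exponent $p<3/2$, which we may take to be positive. Letting $L\to\infty$ and using (7) would give $\tau^{4p}=O(\tau^6)$ as $\tau\to0$, which is false. ∎

## Appendix C. Proof of Dependence on the Spectrum

Index the features by $k=3N(l-1)+3(n-1)+i$. Rotations on different qubits commute. We may therefore regard the circuit as applying maps $e^{x_kJ_k}$ in this order, with a trainable gate after every $3N$ steps.

Changing the angles by a vector $d$ changes any such product by at most $\|d\|_1$ in operator norm. Throughout this appendix, $\varepsilon=1/(13\sqrt N)$.

### C.1 Two Analytic Lemmas

Let $\mathcal B$ be the space of real sequences on $\mathbb Z$ whose Fourier transforms are smooth and supported in $\pm\Omega$. These sequences decay faster than any power. The first lemma finds one that resembles a single impulse on a half-line.

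**Lemma C.1.** *There is $u\in\mathcal B$ with $|u_0-1|+\sum_{k<0}|u_k|\le\varepsilon$.*

*Proof.* We show that the restrictions of $\mathcal B$ are dense in $\ell^1(\mathbb Z_{\le0})$. By the Hahn–Banach theorem, it suffices to show that a bounded real sequence $(\phi_k)_{k\le0}$ annihilating $\mathcal B$ is zero.

Let $\chi$ be a smooth probability density supported near zero. For all $\omega$ in a subinterval of $\Omega$, the real and imaginary parts of $\hat\chi(k)e^{ik\omega}$ belong to $\mathcal B$. Hence the function
$$\sum_{k\le0}\phi_k\hat\chi(k)z^{-k}$$
vanishes on an arc of the unit circle. It is holomorphic in the disc and continuous on its closure, so it is identically zero.

For each fixed $k$, a sufficiently narrow $\chi$ has $\hat\chi(k)\ne0$. Thus $\phi=0$. ∎

Fix this $u$, and put $K=\|u\|_1$ and $\lambda=\sigma/(2K)$.

**Lemma C.2.** *There is $\gamma\in(0,1)$, depending only on $N,K,\lambda$, with the following property. Let $\varphi$ be entire on $\mathbb C^{2N}$, with $|\varphi(z)|\le e^{K\|\operatorname{Im}z\|_1}$. If $\operatorname{Var}\varphi(\lambda w)\le\gamma$ for standard Gaussian $w\in\mathbb R^{2N}$, then $|\varphi-\varphi(0)|\le\varepsilon$ on $[0,\pi]^{2N}$.*

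*Proof.* Otherwise there are counterexamples whose variances tend to zero. By Montel's theorem, a subsequence converges locally uniformly. By bounded convergence, its limit has variance zero, so it is constant on $\mathbb R^{2N}$. This contradicts uniform convergence on $[0,\pi]^{2N}$. ∎

### C.2 Contraction in One Window

Let $\tilde u$ be $u$ truncated to $|k|\le W$. Consider a window of $2W+1$ consecutive layers, and write $\mathcal U(x)$ for its action. Let $k_n$ index the first rotation on qubit $n$ in the middle layer. Then $J_{k_n}=J_n^z$ and $J_{k_n+1}=J_n^y$.

Let $\Phi$ have the $2N$ columns
$$(\tilde u_{k-k_n})_k\quad\text{and}\quad(\tilde u_{k_n+1-k})_k,\qquad n=1,\dots,N.$$
All of them are supported in the window.

**Lemma C.3.** *For all $W\ge1$, all real $x$, all gates and every traceless unit vector $v$,*
$$\big|\mathbb E_w\,\mathcal U(x+\lambda\Phi w)v\big|^2\le1-\gamma.$$

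*Proof.* Suppose not, and put $F(z)=\mathcal U(x+\Phi z)v$. Since $|F|=1$ on real arguments, the total variance of $F(\lambda w)$ is less than $\gamma$. Also $\|e^{zJ}\|\le e^{|\operatorname{Im}z|}$. Applying Lemma C.2 to the inner product of $F$ with each unit vector gives
$$|F-F(0)|\le\varepsilon\quad\text{on }[0,\pi]^{2N}.$$

Fix $n$. Give its two columns the coefficients $s,t\in[0,\pi]$, and set the other coefficients to zero. Let $a(s,t)$ be the vector immediately after gate $k_n$.

On indices $k\le k_n$, the first column is within $\varepsilon$ in $\ell^1$ of the impulse at $k_n$. Therefore
$$|a(s,t)-e^{sJ_n^z}a(0,t)|\le\pi\varepsilon. \tag{8}$$

Let $\mathcal U_>(s,t)$ be the rest of the window. The corresponding property of the second column gives
$$\|\mathcal U_>(s,t)-\mathcal U_>(s,0)e^{tJ_n^y}\|\le\pi\varepsilon.$$
Since $F=\mathcal U_>a$ and $|F(s,t)-F(s,0)|\le2\varepsilon$, it follows that
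$$|a(s,t)-e^{-tJ_n^y}a(s,0)|\le(\pi+2)\varepsilon. \tag{9}$$

Apply (8) and (9) in both orders. With $a=a(0,0)$, this gives
$$\big|[e^{sJ_n^z},e^{-tJ_n^y}]\,a\big|\le17\varepsilon.$$
At $(s,t)=(\pi,\pi/2)$ the left side equals $2|J_n^ya|$. At $(\pi/2,\pi)$ it equals $2|J_n^za|$. By (1), $|Q_na|^2\le145\varepsilon^2$.

Let $a_0$ be the vector entering the middle layer when all coefficients are zero. Encoding rotations commute with $Q_n$, so $|Q_na_0|=|Q_na|$. Summing over $n$ gives
$$1=|a_0|^2\le145N\varepsilon^2=145/169,$$
a contradiction. ∎

### C.3 Proof of Theorem 3.4

Divide the circuit into $m=\lfloor L/(2W+1)\rfloor$ windows and a shorter remainder. Let $\Phi_1,\dots,\Phi_m$ be the associated matrices, extended by zero to all $D$ coordinates. Put $\delta_W=\sum_{|k|>W}|u_k|$.

**Comparing covariances.** The sum of $uu^\top$ over all translates of $u$ is the Fourier multiplier $|\hat u|^2$, which is at most $K^2\mathbf 1_{\pm\Omega}$. For the tail $r=u-\tilde u$, the corresponding sum is at most $\delta_W^2I$. The same bounds hold for the reflected sequences.

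Since $\tilde u\tilde u^\top\preceq2uu^\top+2rr^\top$, restricting to the $D$ coordinates gives
$$\lambda^2\sum_{p=1}^m\Phi_p\Phi_p^\top\preceq4\lambda^2K^2T_\Omega+4\lambda^2\delta_W^2I\preceq\Sigma+\eta I,\qquad\eta:=4\lambda^2\delta_W^2. \tag{10}$$

**Adding white noise exactly.** For $\xi\sim\mathcal N(0,\eta)$, we have $\mathbb Ee^{\xi J}=e^{\eta J^2/2}$. Hence $\mathbb E\rho$ is unchanged if we replace $\Sigma$ by $\Sigma+\eta I$ and insert the linear map
$$M_k=e^{-\eta J_k^2/2}$$
beside each encoding rotation. These maps fix $\rho_I$, preserve tracelessness, and satisfy $\|M_k-I\|\le e^{\eta/2}-1$.

The insertions change the operator of one window by at most $e^{3N(2W+1)\eta/2}-1$. The constant $\gamma$ does not depend on $W$, and $W\delta_W^2\to0$. We may therefore fix $W$ so that this change is at most $\gamma/4$.

**Multiplying the windows.** By (10), the new data can be written as
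$$x'+\lambda\sum_p\Phi_pw_p,$$
where the $w_p$ are standard Gaussian and $x',w_1,\dots,w_m$ are independent. Conditional on $x'$, the windows are independent.

By Lemma C.3, the expected operator of each modified window has norm at most
$$\sqrt{1-\gamma}+\gamma/4\le1-\gamma/4$$
on traceless operators. The remainder has norm at most $2$. Apply these bounds to $\rho_0-\rho_I$ and average over $x'$ to obtain
$$\|\mathbb E\rho-\rho_I\|_1\le2^{N/2+1}(1-\gamma/4)^{\lfloor L/(2W+1)\rfloor}.$$
Both $\gamma$ and $W$ depend only on $N,\sigma,\Omega$. ∎
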